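\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\GL}{\mathrm{GL}}
\newcommand{\Gr}{\mathrm{Gr}}
\newcommand{\T}{\mathsf{T}}
\DeclareMathOperator{\mexp}{mexp}
\DeclareMathOperator{\ttrank}{ttrank}

\title{Open orbits of low-rank tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine all mode sizes and all $r$ for which the real tensors of CP rank at most $r$ have an open orbit under changes of basis in the modes, and we count these orbits.
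We do the same for tensors of fixed TT rank when the mode sizes are equal.
For arbitrary mode sizes, we weaken the known sufficient condition on the TT rank, and we decide when the tensors of given TT rank and multilinear rank form a single orbit.
All these orbits are homogeneous manifolds with complete, explicit geodesics.
\end{abstract}

\section{Introduction}

When a product of general linear groups acts transitively on a set of low-rank matrices or tensors, the set inherits a complete Riemannian metric whose geodesics are given by matrix exponentials.
Vandereycken, Absil, and Vandewalle~\cite{VAV} used this for positive semidefinite matrices.
Jacobsson~\cite{Jac} carried the construction over to $n_1\times\dots\times n_d$ tensors, with the group that changes basis in each mode.
He found an open dense orbit for canonical polyadic (CP) rank $r$ when $r\le n_i$ for all $i$, for multilinear rank $t$ when $t_1=t_2\cdots t_d$, and for tensor train (TT) rank $s$ when $s_{i-1}s_i\le n_i$ for all $i$.

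These conditions are sufficient but not necessary.
Two difficulties arise in finding the exact ones.
\begin{enumerate}
\item For larger CP ranks, decompositions need not be unique, and a parameter count need not give the dimension of the set.
\item Neighbouring cores of a tensor train share a change of basis. Each core can have an open orbit while the train has none.
\end{enumerate}
For the first, it turns out that only two CP ranks have to be examined for given mode sizes.
For the second, we combine castling transforms with an obstruction for two adjacent cores.
We obtain the following results.
\begin{enumerate}
\item For all mode sizes and all $r$, we decide whether the tensors of CP rank at most $r$ have an open orbit, and whether they have one or two (Theorem~\ref{thm:cp}). For example, there is an open dense orbit as soon as one mode has size at least $r$ and the others have size at least $r-1$.
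\item For equal mode sizes and every TT rank, we count the open orbits (Theorem~\ref{thm:cubical}).
\item For all mode sizes, the condition $s_{i-1}s_i\le n_i+1$ for all $i$ gives an open dense orbit, and the $1$ cannot be increased (Theorem~\ref{thm:corank}).
\item For all mode sizes, we decide when fixing the multilinear rank, or both the TT rank and the multilinear rank, leaves a single orbit (Theorems~\ref{thm:tucker} and~\ref{thm:transitive}).
\end{enumerate}
We do not classify the open orbits of tensor trains with unequal mode sizes.
Nor do we treat the set of tensors whose CP rank is exactly $r$ when $r$ exceeds the generic complex rank.

\subsection*{Related work}

The closest results are Theorems 9, 15, and 21 of~\cite{Jac}, described above.
Oeding~\cite{Oed} remarks that it is not obvious when a secant variety of a Segre product is the closure of one orbit, once the mode sizes are smaller than the rank.
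Theorem~\ref{thm:cp} answers this question.

The complex tensor spaces with a dense orbit were classified by Sato and Kimura~\cite{SK} by means of castling, and Venturelli~\cite{Ven} refined the classification.
Proposition~\ref{prop:nu} is a real form of their result, and we do not claim it as new.

Linear sections of Segre varieties are a standard tool for tensors with one long mode~\cite{CGG02,AOP}.
Lemma~\ref{lem:long} follows the approach of Breiding, Eggleston, and Rosana~\cite{BER} to ten Berge's theorem~\cite{tB} on the real rank of tall tensors.

Landsberg, Qi, and Ye~\cite{LQY} study tensor networks by comparing each mode size with the product of the adjacent ranks.
Equivalence of translation-invariant matrix product states under changes of basis is studied in~\cite{SMCK}.
From quiver theory we use Gabriel's theorem~\cite{Gab}, and the case $\chi>0$ of Lemma~\ref{lem:three} reflects a theorem of Kac~\cite{Kac}.

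\subsection*{Structure of the paper}

Section~\ref{sec:prelim} collects the facts about orbits and castling that we need.
Sections~\ref{sec:cp}, \ref{sec:tucker}, and~\ref{sec:tt} treat CP rank, multilinear rank, and TT rank, and the two principal classifications are Theorems~\ref{thm:cp} and~\ref{thm:cubical}.
Geodesics are discussed once, in Section~\ref{sub:geodesics}, for all orbits.
Two dimension counts are deferred to Appendix~\ref{app}.

\section{Preliminaries}\label{sec:prelim}

A \emph{format} is a tuple $t=(t_1,\dots,t_d)$ of positive integers.
We write
\[
V_t=\R^{t_1}\otimes\dots\otimes\R^{t_d},\qquad G_t=\GL(t_1)\times\dots\times\GL(t_d),
\]
with $G_t$ acting factor by factor.
The ambient format is $(n_1,\dots,n_d)$, with $d\ge3$ and all $n_i\ge2$, and its group is $G$.
Tensors and groups are real unless we say otherwise.

\subsection{Homogeneous spaces}

Every orbit $G\cdot T$ is a smooth homogeneous manifold $G/H$, where $H$ is the stabilizer of $T$.
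An \emph{open orbit} of an invariant set $S$ is an orbit in $S$ that is open in the Euclidean topology of $S$.
The following standard lemma relates this to complex varieties.

\begin{lemma}\label{lem:open}
Let $W$ be an algebraic representation of a product $K$ of general linear groups.
Let $\varphi\colon\R^M\to W$ be polynomial, let $\mathcal U\subset\R^M$ be nonempty and Zariski open, and let $S$ be an invariant set with $\varphi(\mathcal U)\subset S\subset\varphi(\R^M)$.
Let $X$ be the Zariski closure of $\varphi(\C^M)$.
For an orbit $O\subset S$, the following are equivalent:
\begin{enumerate}
\item[(a)] $O$ is open in $S$;
\item[(b)] $\varphi^{-1}(O)$ has an interior point;
\item[(c)] $O$ is Zariski dense in $X$.
\end{enumerate}
Such orbits exist if and only if $K_\C$ has a dense orbit in $X$, and then their union is dense in $S$.
\end{lemma}

\begin{proof}
Since $\mathcal U$ is open and dense, (a) implies (b).
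Since nonempty open subsets of $\R^M$ are Zariski dense in $\C^M$, (b) implies (c).
If (c) holds, the complex orbit containing $O$ is dense in $X$, hence Zariski open in $X$.
Its real points form a manifold of the same dimension as $O$, so $O$ is open among the real points of $X$.
This gives (a).

Finally, suppose $O_\C\subset X$ is a dense complex orbit.
Then $\mathcal U\cap\varphi^{-1}(O_\C)$ is dense in $\R^M$.
Its image is dense in $S$ and consists of points whose orbits satisfy (c).
\end{proof}

In particular, a unique open orbit is dense, and open orbits can be ruled out over $\C$.
Also, if $W$ has an open orbit and $W\to W'$ is a dominant equivariant polynomial map, then $W'$ has an open orbit.

\subsection{Multilinear algebra}

The \emph{CP rank} of $T$ is the least number of terms in a decomposition $T=\sum_j v_1^j\otimes\dots\otimes v_d^j$.
The \emph{multilinear rank} lists the ranks of the unfoldings $T_{(i)}$, whose rows are indexed by mode $i$.
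The \emph{TT rank} $(s_1,\dots,s_{d-1})$ lists the ranks of the unfoldings that separate the first $i$ modes from the others.
A tensor in $V_t$ is \emph{concise} if its multilinear rank is $t$.

\begin{lemma}\label{lem:compress}
Let $t_i\le n_i$, and let $S$ be a $G$-invariant set of tensors of multilinear rank at most $t$.
Then $O\mapsto O\cap V_t$ is a bijection from the $G$-orbits in $S$ to the $G_t$-orbits in $S\cap V_t$, under which open orbits correspond.
\end{lemma}

\begin{proof}
Every orbit in $S$ meets $V_t$.
If $T$ and $g\cdot T$ both lie in $V_t$, then the restriction of $g_i$ to the column space of $T_{(i)}$ extends to an element of $\GL(t_i)$.
This proves the bijection, and $O\cap V_t$ is clearly open if $O$ is.

Conversely, let $K$ be the product of the orthogonal groups.
By compactness, the surjection $K\times(S\cap V_t)\to S$ is closed, so it is a quotient map.
The preimage of $O$ is $K\times(O\cap V_t)$, so $O$ is open if $O\cap V_t$ is.
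\end{proof}

\subsection{Castling}

\begin{lemma}[Castling, cf.~\cite{SK}]\label{lem:castle}
Let $W$ and $W'$ be representations of $K$, with $\dim W=P$.
The open orbits of $K\times\GL(z)$ on $(W\otimes\R^z)\oplus W'$ are in bijection with those of
\begin{enumerate}
\item[(a)] $K$ on $W'$, if $z\ge P$;
\item[(b)] $K\times\GL(P-z)$ on $(W^*\otimes\R^{P-z})\oplus W'$, if $0<z<P$.
\end{enumerate}
\end{lemma}

\begin{proof}
On an open orbit, the component in $W\otimes\R^z$ is a matrix of full rank.
The quotient of these matrices by $\GL(z)$ is a point in case (a).
In case (b) it is the Grassmannian $\Gr(z,W)$, which is identified with $\Gr(P-z,W^*)$ by taking annihilators.
\end{proof}

If a general linear group acts on only one tensor factor of one summand, the automorphism $g\mapsto g^{-\T}$ lets us ignore the difference between that factor and its dual.

Let $\nu(t)$ be the number of open $G_t$-orbits in $V_t$.
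It does not depend on the order of the entries or on entries equal to $1$.
The next proposition computes it recursively.

\begin{proposition}\label{prop:nu}
Let $z\ge y$ be the two largest entries of $t$, and let $P$ be the product of all entries but $z$.
\begin{enumerate}
\item[(a)] If $z\ge P$, then $\nu(t)=1$.
\item[(b)] If $P-y<z<P$, then $\nu(t)$ is unchanged when $z$ is replaced by the smaller number $P-z$.
\item[(c)] If $z\le P-y$, then $\nu(t)=0$, except that $\nu(2,2,2)=\nu(2,3,3)=2$.
\end{enumerate}
\end{proposition}

\begin{proof}
Parts (a) and (b) are Lemma~\ref{lem:castle}.
In (c), write $P=yP'$, where $P'\ge2$ is the product of the remaining entries $x_1,\dots,x_k\ge2$.
An open orbit in $V_t$ gives one in $\Gr(z,P)$, on which scalars act trivially.
Since $y\le z\le P-y$, this requires
\[
y^2(P'-1)\le z(P-z)\le (y^2-1)+\sum_{j}(x_j^2-1)<(k+1)y^2 .
\]
Hence $2^k\le P'<k+2$.
So $k=1$, $P'=2$, and $t=(2,y,y)$.

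A general tensor of this format is a matrix pencil with $y$ distinct eigenvalues in $\PP^1(\C)$.
Two such pencils lie in the same orbit exactly when a real M\"obius transformation matches their eigenvalues.
For $y\ge4$, cross-ratios exclude an open orbit.
For $y=2,3$ there are two, according to whether or not a pair of nonreal eigenvalues occurs.
\end{proof}

We call $(2,2,2)$ and $(2,3,3)$ the \emph{exceptional} formats.

\section{The CP manifold}\label{sec:cp}

\begin{proposition}[Kruskal~\cite{Kru}, Sidiropoulos and Bro~\cite{SB}]\label{prop:kruskal}
Let $T=\sum_{j=1}^r v_1^j\otimes\dots\otimes v_d^j$ over $\R$ or $\C$, and suppose that any $k_i\ge2$ of the vectors $v_i^1,\dots,v_i^r$ are independent.
If $\sum_ik_i\ge2r+d-1$, then every decomposition of $T$ with $r$ terms has the same terms, up to order.
\end{proposition}

\subsection{Smooth manifold}

Let $\sigma_r$ be the set of real tensors of CP rank at most $r$.
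The tensors of rank one form a single orbit, so we assume $r\ge2$.
Order the modes so that $n_1\le\dots\le n_d$, and put
\begin{equation}\label{eq:data}
t_i=\min(n_i,r),\qquad m=t_d,\qquad P=t_1\cdots t_{d-1},\qquad e=\sum_{i<d}(t_i-1).
\end{equation}

\begin{lemma}\label{lem:frame}
Suppose that $m=r$ and $t_1\ge r-1$.
Let $\Sigma_r$ be the set of tensors that have a decomposition with $r$ terms in which, for every $i$, any $t_i$ of the factors in mode $i$ are independent.
Then $\Sigma_r$ is an open dense orbit of $\sigma_r$.
\end{lemma}

\begin{proof}
Let $J=\{i:n_i=r-1\}$, so that $d\notin J$.
Let $u_i^j$ be the $j$th standard basis vector of $\R^{n_i}$, except that $u_i^r=-(u_i^1+\dots+u_i^{r-1})$ for $i\in J$.
Put
\begin{equation}\label{eq:base}
T_0=\sum_{j=1}^r u_1^j\otimes\dots\otimes u_d^j .
\end{equation}
The set $\Sigma_r$ is invariant and contains $T_0$.

Take an element of $\Sigma_r$ with factors $v_i^j$.
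For $i\in J$ these satisfy one linear relation, and all its coefficients are nonzero.
Rescale them so that $\sum_jv_i^j=0$, and compensate in mode $d$.
Then for every $i$ some $g_i\in\GL(n_i)$ satisfies $g_iu_i^j=v_i^j$ for all $j$.
So $\Sigma_r=G\cdot T_0$.
The condition on the factors is open and dense, so $\Sigma_r$ is dense, and it is open by Lemma~\ref{lem:open}.
\end{proof}

\begin{lemma}\label{lem:stabilizer}
In the setting of Lemma~\ref{lem:frame}, suppose $t\ne(2,2,3)$.
The stabilizer of \eqref{eq:base} consists of the elements $h\in G$ with
\[
h_i=\begin{bmatrix}D_iQ&M_i\\0&A_i\end{bmatrix}\ \ (i\notin J),\qquad
h_i=\lambda_i\overline Q\ \ (i\in J),\qquad
\prod_{i\in J}\lambda_i\prod_{i\notin J}D_i=1 .
\]
Here $Q$ is an $r\times r$ permutation matrix, $\overline Q\in\GL(r-1)$ permutes $u_i^1,\dots,u_i^r$ in the same way, the $D_i$ are diagonal, and the $\lambda_i$ are scalars.
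\end{lemma}

\begin{proof}
Kruskal's inequality reads $(d-2)(r-1)\ge|J|+1$.
We have $|J|\le d-1$, and $J$ is empty if $r=2$.
So the inequality fails only for $t=(2,2,3)$.

Otherwise, $h$ fixes $T_0$ exactly when it permutes the terms of \eqref{eq:base}, rescaling the factors of each term by numbers with product $1$.
For $i\in J$, the relation $\sum_ju_i^j=0$ is unique up to scale, so the $r$ scaling factors in mode $i$ must be equal.
\end{proof}

We turn to the other ranks.
By Lemma~\ref{lem:compress}, we may work in $V_t$.
Let $X_k\subset V_t\otimes\C$ be the Zariski closure of the tensors of rank at most $k$.
Let $Y\subset\PP^{P-1}$ be the complex Segre variety of rank one tensors in the first $d-1$ modes.
It is smooth and irreducible, has dimension $e$, and spans $\PP^{P-1}$.

Write $L_T$ for the span of the $m$ slices of $T$ along the last mode.
Then $T$ has rank at most $k$ exactly when $L_T$ lies in the span of $k$ points of $Y$.
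For the real rank, the points must be real.
We use Bertini's theorem in the following form~\cite[Theorem 17.16 and Proposition 18.10]{Har}.
\begin{quote}
(B) A general subspace of $\C^P$ of dimension $k\ge P-e$ meets $Y$ in a smooth variety of dimension $k-(P-e)$ that spans the subspace. This variety is irreducible if $k>P-e$.
\end{quote}
In particular, $X_m=V_t\otimes\C$ when $m\ge P-e$.
Moreover, some $P-e$ independent points of $Y$ span a subspace that meets $Y$ in a finite set.
Any $k$ of them lie in a finite fibre of the map that takes a tuple to its span.
By semicontinuity of fibre dimension,
\begin{equation}\label{eq:finite}
\operatorname{span}\colon Y^k\dashrightarrow\Gr(k,\C^P)\quad\text{is generically finite for }k\le P-e .
\end{equation}

\begin{lemma}\label{lem:long}
If $m>P-e$, then $\sigma_r$ has exactly $\nu(t)$ open orbits.
\end{lemma}

\begin{proof}
Since $r\ge m$, we have $X_r=V_t\otimes\C$.
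By Lemma~\ref{lem:open}, it suffices to show that every open orbit of $V_t$ has real rank at most $m$.
This is clear if $m\ge P$.

Let $m<P$ and $\nu(t)>0$.
The exceptional formats have $m=P-e$, so Proposition~\ref{prop:nu} gives $P-m<t_{d-1}$.
In a given open orbit, choose $T$ such that $L_T$ is general in the sense of (B).
Fix nonzero real vectors $v_1,\dots,v_{d-2}$.
The condition $v_1\otimes\dots\otimes v_{d-2}\otimes v\in L_T$ consists of $P-m$ linear equations in $t_{d-1}$ unknowns, so it has a nonzero real solution $v$.

Thus the smooth irreducible section of $Y$ by $L_T$ has a real point.
Its real points are therefore Zariski dense in it, and so they span $L_T$.
\end{proof}

\begin{lemma}\label{lem:m}
If $m\le P-e$ and $X_m$ has a dense orbit, then $t_1\ge m-1$.
\end{lemma}

\begin{proof}
For general $T\in X_m$, the space $L_T$ is the span of $m$ general points of $Y$.
So the image of $Y^m$ in $\Gr(m,\C^P)$ has a dense orbit.
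By \eqref{eq:finite} and equivariance, so does $Y^m$, and hence so does its projection $(\PP^{t_1-1})^m$.
Therefore $m(t_1-1)\le t_1^2-1$.
\end{proof}

\begin{lemma}\label{lem:mplus}
If $m<P-e$, then $\dim X_{m+1}$ exceeds the dimension of every orbit in $V_t\otimes\C$.
\end{lemma}

The proof is in Appendix~\ref{app}.
These lemmas cover all cases.

\begin{theorem}\label{thm:cp}
Let $r\ge2$ and use the notation \eqref{eq:data}.
The set $\sigma_r$ has an open orbit if and only if one of the following holds.
\begin{enumerate}
\item[(a)] $n_d\ge r$ and $n_1\ge r-1$. There is then one open orbit, $\Sigma_r$.
\item[(b)] $m>P-e$ and $\nu(t)>0$. There are then $\nu(t)\in\{1,2\}$ open orbits.
\item[(c)] The ambient format is $(2,2,2)$ or $(2,3,3)$, and $r>n_d$. There are then two open orbits.
\end{enumerate}
The open orbits are smooth homogeneous manifolds, and their union is dense in $\sigma_r$.
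The same three conditions describe when the complex variety of tensors of border rank at most $r$ is the closure of one orbit.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:frame} gives the assertion in (a), and Lemma~\ref{lem:long} settles the case $m>P-e$.
Suppose now that $m\le P-e$ and that there is an open orbit.

If $r=m$, then (a) holds by Lemma~\ref{lem:m}.
If $r>m$, then $t$ is the ambient format and $X_r\supset X_{m+1}$, so Lemma~\ref{lem:mplus} forces $m=P-e$.
Then $X_r=V_t\otimes\C$, so $\nu(t)>0$.
Since $e\ge t_{d-1}$, Proposition~\ref{prop:nu}(c) shows that $t$ is exceptional.

Conversely, let $t$ be exceptional and $r>m$.
A pencil in either open orbit of $V_t$ is a direct sum of $1\times1$ pencils and at most one $2\times2$ pencil with nonreal eigenvalues.
The latter is the tensor of complex multiplication, which has real rank $3$.
So both orbits have rank at most $m+1$ and lie in $\sigma_r$.
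The remaining assertions follow from Lemma~\ref{lem:open}.
\end{proof}

\begin{remark}
If $r$ is at most the generic complex rank, then by Lemma~\ref{lem:open} the set of tensors of rank exactly $r$ has the same open orbits as $\sigma_r$.
Cases outside the range of~\cite{Jac} include rank $r$ in the format $(r-1,\dots,r-1,r)$, and rank $r$ in the format $(2,k,r)$ for all $2\le k<r$.
Each has one open orbit.
Rank $7$ in the format $(3,3,n)$ with $n\ge7$ has two, so there the complex variety has a dense orbit while the real set does not.
\end{remark}

\subsection{Geodesics}\label{sub:geodesics}

Give $G$ the right-invariant metric that equals the Frobenius inner product at the identity.
The \emph{canonical metric} on an orbit is the one for which $g\mapsto g\cdot T$ is a Riemannian submersion.
By right-invariance it does not depend on the base point $T$.
The low-rank computation of its geodesics is due to~\cite{Jac}.
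We record that it needs no knowledge of the stabilizer, so that it applies to every orbit in this paper.

\begin{proposition}\label{prop:geodesics}
Let $T=(U_1\otimes\dots\otimes U_d)C$, with $C\in V_t$ and $U_i\in\R^{n_i\times t_i}$, where $t_i\le n_i$.
The canonical metric on $G\cdot T$ is complete, and the horizontal lift of a tangent vector at $T$ has the form $Z_i=A_iU_i^\T$ with $A_i\in\R^{n_i\times t_i}$.
Given the $A_i$, a point on the geodesic can be computed in the same form, with the same $C$, using $O(n_it_i^2)$ operations and two matrix exponentials of size at most $2t_i$ in mode $i$.
\end{proposition}

\begin{proof}
The horizontal space at the identity is the image of the adjoint of the differential of $g\mapsto g\cdot T$.
This adjoint sends a tensor $S$ to $(S_{(i)}T_{(i)}^\T)_i$, which has the stated form.

Geodesics of the orbit are images of horizontal geodesics of $G$.
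By~\cite{ALRV}, transposed to the right-invariant metric, these are
\[
\tau\mapsto\mexp\bigl(\tau(Z_i-Z_i^\T)\bigr)\mexp(\tau Z_i^\T),\qquad\tau\in\R ,
\]
where $\mexp$ is the matrix exponential.
Let $R_i$ be the orthonormal factor in a thin QR decomposition of $[\,U_i\ A_i\,]$.
Then $Z_i=R_iN_iR_i^\T$ with $N_i=(R_i^\T A_i)(U_i^\T R_i)$.
The geodesic therefore replaces $U_i$ by $R_i\mexp(\tau(N_i-N_i^\T))\mexp(\tau N_i^\T)R_i^\T U_i$.
\end{proof}

\section{The Tucker manifold}\label{sec:tucker}

Let $\Lambda_t$ be the set of tensors of multilinear rank $t$.
Its open orbits are governed by the classification of Sato and Kimura.
For transitivity, the condition of~\cite{Jac} is also necessary, which we will use for tensor trains.

\begin{theorem}\label{thm:tucker}
Suppose $\Lambda_t$ is nonempty.
Then it has $\nu(t)$ open orbits.
It is a single orbit if and only if the largest entry of $t$ is the product of the others.
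\end{theorem}

\begin{proof}
By Lemma~\ref{lem:compress}, we may replace $\Lambda_t$ by the concise tensors in $V_t$.
These form a nonempty Zariski open set, which proves the first claim.
Use the notation $z$, $y$, $P=yP'$ of Proposition~\ref{prop:nu}.
Conciseness requires $z\le P$.
If $z=P$, the corresponding unfolding is invertible, and $\GL(z)$ alone acts transitively.

Suppose $z<P$ and $\nu(t)=1$.
Then $P'\ge2$, and $c=P-z$ satisfies $1\le c<y$.
Choose $0\ne w\in\R^{P'}$ and a subspace $C\subset\R^y$ of dimension $c$.
Let the $z$ slices of $T$ be a basis of $(w\otimes C)^\perp$.

This tensor is concise.
Failure in the mode of size $y$ would mean that $w\otimes C$ contains $\R^{P'}\otimes u$ for some $u\neq0$, which is impossible.
Failure in another mode, of size $x$, would mean that $w\otimes C$ contains a subspace of dimension $P/x\ge y>c$.

The orthogonal complement of the slices of $T$ consists of $P'\times y$ matrices of rank at most one.
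This property is invariant, and it fails for a general tensor.
So there are at least two orbits.
\end{proof}

\section{The tensor train manifold}\label{sec:tt}

Fix a TT rank $s$ for which the set $\ttrank^{-1}(s)$ of tensors with that rank is nonempty.
Put $s_0=s_d=1$ and $E_i=\R^{s_i}$.
A tensor train is a tuple of \emph{cores}
\[
F_i\in W_i=E_{i-1}^*\otimes\R^{n_i}\otimes E_i ,
\]
and it represents the tensor obtained by contracting along the $E_i$.
We call the three factors of $W_i$ the \emph{edges} of the $i$th core.

\begin{proposition}[\cite{HRS,UV}]\label{prop:tt}
A tensor train represents a tensor of TT rank $s$ if and only if each $F_i$ has rank $s_{i-1}$ along its left edge and rank $s_i$ along its right edge.
Every tensor of TT rank $s$ arises in this way, and its cores are unique up to the action of $\Gamma=\GL(E_1)\times\dots\times\GL(E_{d-1})$.
\end{proposition}

It follows that $s_i\le n_is_{i-1}$ and $s_{i-1}\le n_is_i$.
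Also, the $i$th entry of the multilinear rank is the rank of $F_i$ along its middle edge.
The $G$-orbits of $\ttrank^{-1}(s)$ correspond to the $G\times\Gamma$-orbits of such tuples of cores.
By Lemma~\ref{lem:open}, the open ones correspond to the open orbits of $W_1\oplus\dots\oplus W_d$.

\subsection{Smooth manifold}

\begin{theorem}\label{thm:corank}
If $s_{i-1}s_i\le n_i+1$ for all $i$, then $\ttrank^{-1}(s)$ has an open dense orbit.
The statement is false with $n_i+2$ in place of $n_i+1$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:castle} at each middle edge.
The cores with $s_{i-1}s_i\le n_i$ disappear.
Every other core becomes a linear map $K_i\colon E_i\to E_{i-1}$, which spans the annihilator of its slices.
We are left with chains of linear maps.

Over any field, such a chain is a direct sum of interval representations~\cite{Gab}.
Its orbit is therefore determined by the ranks of the products $K_iK_{i+1}\cdots K_j$.
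The chains for which each of these ranks equals $\min(s_{i-1},\dots,s_j)$ thus form one orbit.
This orbit is Zariski open, and it is nonempty because it contains the rectangular identity matrices.

For the second assertion, TT rank $(2,2,2)$ in the format $(2,2,2,2)$ has no open orbit, by the next lemma applied to the two middle cores.
\end{proof}

\begin{lemma}\label{lem:two}
Let $x,y,x',y'\ge2$, and let $B$ have dimension $b\ge\max(x,y,x',y')$.
Consider
\begin{equation}\label{eq:two}
(\R^x\otimes\R^y\otimes B)\oplus(B^*\otimes\R^{x'}\otimes\R^{y'})
\end{equation}
under the product of the five general linear groups.
There is no open orbit if
\begin{enumerate}
\item[(a)] $b\le xy$ and $b\le x'y'$, or
\item[(b)] $(x,y)=(x',y')$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app}.
This obstruction also decides transitivity.

\begin{theorem}\label{thm:transitive}
Suppose that the set of tensors of TT rank $s$ and multilinear rank $t$ is nonempty.
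Label the edges of the $i$th core by $s_{i-1},t_i,s_i$.
The set is a single orbit if and only if each core can choose one of its edges, whose label is the product of its other two labels, in such a way that no edge is chosen twice.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:compress}, we may work in $V_t$, where the tensors in question are represented by the tuples of concise cores.
A core labelled $1,1,1$ may be assumed to choose its middle edge.

Suppose a choice exists.
The unfolding of a core along its chosen edge is an invertible matrix.
The group of that edge can turn it into the identity, and this changes at most one other core, the one at the opposite end of the edge.
Since no edge is chosen twice, we can order the cores so that each is normalized before the neighbour that it changes.
This brings every tuple to the same normal form.

Conversely, suppose the action is transitive.
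By Theorem~\ref{thm:tucker}, the largest label at each core is the product of the other two.
If $t_i=s_{i-1}s_i$, let core $i$ choose its middle edge.
This includes the first and last cores.
Every other core is of one of three kinds:
\begin{itemize}
\item \emph{rising}, if $s_i=s_{i-1}t_i$ with both factors at least $2$;
\item \emph{falling}, if $s_{i-1}=t_is_i$ with both factors at least $2$;
\item \emph{flat}, if $t_i=1$ and $s_{i-1}=s_i\ge2$.
\end{itemize}
Rising cores choose the right edge and falling cores the left.
A flat core chooses the right edge if the nearest nonflat core to its left is rising, and the left edge otherwise.

An edge is chosen twice only if a rising core is followed by a falling one with only flat cores in between.
Contracting those flat cores into the falling core would give an equivariant surjection onto \eqref{eq:two} with $b=xy=x'y'$.
This contradicts Lemma~\ref{lem:two}(a).
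\end{proof}

\begin{remark}
The tensor train manifolds of~\cite{Jac} are those in which every core chooses its middle edge.
The ranks $s=(2,4,2,2)$ and $t=(2,2,8,4,2)$ give a homogeneous manifold that belongs to neither the tensor train family nor the Tucker family of~\cite{Jac}.
\end{remark}

\subsection{Equal mode sizes}

Now let $n_1=\dots=n_d=n$.
Cut the list $(s_1,\dots,s_{d-1})$ between any two neighbours whose product is at most $n$, and call the pieces \emph{blocks}.
A block $(b_0,\dots,b_k)$ stands for the representation
\[
\bigoplus_{j=1}^kB_{j-1}^*\otimes\R^n\otimes B_j,\qquad\dim B_j=b_j,
\]
with one general linear group for each $B_j$ and each copy of $\R^n$.
Lemma~\ref{lem:castle}(a) removes the first core, the last core, and the cores at the cuts.
So the number of open orbits of $\ttrank^{-1}(s)$ is the product of the numbers for the blocks.

Every block satisfies
\begin{equation}\label{eq:block}
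b_0,b_k\le n,\qquad b_{j-1}b_j>n,\qquad b_j\le nb_{j-1},\qquad b_{j-1}\le nb_j .
\end{equation}
In particular, its entries are at least $2$ if $k\ge1$.
If a block has an open orbit, so does any subset of its cores.
For a single core, Proposition~\ref{prop:nu} gives
\begin{equation}\label{eq:star}
a\le b\le n\ \text{ and }\ \nu(a,n,b)>0\quad\Longrightarrow\quad(a-1)b\le n,\ \text{ strictly if }b<n .
\end{equation}

We \emph{shorten} a block by replacing consecutive entries according to one of the rules
\begin{equation}\label{eq:rules}
(a,a)\to(a)\ \text{ if }a^2=n+1,\qquad (a,b,a)\to(a)\ \text{ if }a<b\text{ and }ab=n+1 .
\end{equation}
This preserves \eqref{eq:block}, and we again call the result a block.

\begin{lemma}\label{lem:shorten}
Shortening does not change the number of open orbits.
\end{lemma}

\begin{proof}
Let $A$ and $A'$ be the two outer copies of $\R^a$.
Castling at the middle edges turns the one or two cores between them into a map $A'\to A$ or a pair of maps $A'\to B\to A$.
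Those with invertible composite form one open dense orbit, since in the second case $B$ is the direct sum of the image of one map and the kernel of the other.

So we may fix a point with composite equal to the identity, and count the open orbits of its stabilizer on the remaining cores.
The image of this stabilizer in $\GL(A)\times\GL(A')$ consists of the pairs $(g,\lambda g)$ with $\lambda$ a nonzero scalar.
If there is a next core, its group $\GL(n)$ absorbs $\lambda$.
What remains is the action for the shortened block.
\end{proof}

\begin{lemma}\label{lem:shape}
Suppose a block has an open orbit and cannot be shortened.
Then each interior entry is strictly smaller than both of its neighbours.
In particular, the block has at most three entries.
\end{lemma}

\begin{proof}
If the largest interior entry were at least $n$, it would be at least as large as both its neighbours.
By \eqref{eq:block}, the two adjacent cores would then contradict Lemma~\ref{lem:two}(a).
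So interior entries are less than $n$, and all entries are at most $n$.

Suppose an interior entry $b$ has neighbours $a$ and $a'$ with $a\le b$.
If $a'>b$, then \eqref{eq:star} gives
\[
b^2-1\le(b-1)a'\le n<ab\le b^2 .
\]
Hence $a=b$ and $b^2=n+1$, and the block can be shortened.

If $a'\le b$, then \eqref{eq:star} gives $(a-1)b<n<ab$, and the same holds for $a'$.
So $a=a'$, and $c=ab-n$ satisfies $1\le c<b$.
Castling both cores at their middle edges gives \eqref{eq:two} with $(x,y)=(x',y')=(a,c)$.
Lemma~\ref{lem:two}(b) forces $c=1$, and again the block can be shortened.
\end{proof}

\begin{lemma}\label{lem:three}
Let $(p,a,q)$ be a block with $a<p$ and $a<q$, and put $\chi(w)=w^2+n^2-awn$.
Define $u_0=n$, $u_1=p$, and $u_{j+1}=au_j-u_{j-1}$.
The number of open orbits of the block is
\begin{equation}\label{eq:mu}
\mu(p,a,q)=
\begin{cases}
\nu(a,n,q)&\text{if }\chi(p)>0,\\
\nu(a,n,p)&\text{if }\chi(q)>0,\\
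1&\text{if }p=q,\ \chi(p)\le0,\text{ and some }u_j=1,\\
0&\text{otherwise.}
\end{cases}
\end{equation}
\end{lemma}

\begin{proof}
Let $A=\R^a$, and consider a core $\R^x\otimes\R^y\otimes A$ with $x\le y$, starting from $(x,y)=(p,n)$.
As long as $ax/2<y<ax$, castle to replace $y$ by $ax-y$, and reorder.
Each step lowers $x+y$, preserves $x^2+y^2-axy=\chi(p)$, and exchanges $A$ with $A^*$.
The process stops in one of two ways.
If $y\ge ax$, then $\chi(p)\ge x^2>0$.
If $y\le ax/2$, then $\chi(p)\le x^2-y^2\le0$.

So if $\chi(p)>0$, Lemma~\ref{lem:castle}(a) eventually removes the first core, leaving $\nu(a,n,q)$ open orbits.
The case $\chi(q)>0$ is symmetric.

Assume now that $\chi(p),\chi(q)\le0$.
We first show that an open orbit forces $p=q$.
If $a=2$, then $\chi(w)=(n-w)^2$, so $p=q=n$.
Let $a\ge3$ and suppose $p<q$.
Each core has an open orbit, so counting dimensions gives $\chi(p),\chi(q)\ge2-a^2$.
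But \eqref{eq:star} gives $n\ge2q\ge2a+4$, and hence
\[
\chi(p)-\chi(q)=(q-p)(an-p-q)>(a-1)n>a^2 ,
\]
a contradiction.

So let $p=q$, and apply the same steps to both cores.
We reach \eqref{eq:two} with $b=a$, $(x,y)=(x',y')$, and $x\le y\le ax/2$.
The steps pass through pairs of consecutive terms of $(u_j)$, and the final $x$ is no larger than its neighbours $y$ and $ax-y$.
Since $u_{j+1}-2u_j+u_{j-1}=(a-2)u_j$, the sequence does not decrease as we move away from $x$.
Hence $x=\min_ju_j$.

If $x=1$, then \eqref{eq:two} consists of pairs of maps $\R^y\to B\to\R^y$ with $y\le a$.
The pairs with invertible composite form an open dense orbit.

If $x\ge2$ and $y\le a$, there is no open orbit by Lemma~\ref{lem:two}(b).
Finally, let $x\ge2$ and $y>a$.
Then Proposition~\ref{prop:nu}(c) applies to the format $(a,x,y)$, so an open orbit requires $(a,x,y)=(2,3,3)$.
In that case the eigenvalues of the two pencils are six general points on $\PP(B_\C)=\PP(B_\C^*)$, and their cross-ratios exclude an open orbit.
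\end{proof}

\begin{theorem}\label{thm:cubical}
Let $n_1=\dots=n_d=n$, and suppose $\ttrank^{-1}(s)$ is nonempty.
Cut $s$ into blocks, and shorten each block by \eqref{eq:rules} for as long as possible.
The number of open orbits of $\ttrank^{-1}(s)$ is the product, over the resulting blocks, of
\[
\begin{cases}
1&\text{for a block }(a),\\
\nu(p,n,q)&\text{for a block }(p,q),\\
\mu(p,a,q)&\text{for a block }(p,a,q)\text{ with }a<p\text{ and }a<q,\\
0&\text{for any other block.}
\end{cases}
\]
In particular, $\ttrank^{-1}(s)$ has an open dense orbit $G/H$ if and only if this product is $1$.
\end{theorem}

\begin{proof}
The number of open orbits is multiplicative over the blocks, and shortening preserves it by Lemma~\ref{lem:shorten}.
A block with one entry has no cores, and a block with two entries has one.
The other two cases are Lemmas~\ref{lem:three} and~\ref{lem:shape}.
Density follows from Lemma~\ref{lem:open}.
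\end{proof}

\begin{remark}
For $d\ge4$ and constant TT rank $(a,\dots,a)$, an open orbit exists exactly when $a^2\le n+1$.
Ranks that vary can exceed the bound of Theorem~\ref{thm:corank}.
For example, $(n-1,2,n-1)$ has an open dense orbit for every $n\ge3$.
So does $(5,3,5)$ for $n=13$, where $\chi(5)=-1$ and the sequence begins $13,5,2,1$.
\end{remark}

\appendix

\section{Counting dimensions}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:mplus}]
Let $k$ be the number of indices $i<d$ with $t_i=m$.
A group of scalars of dimension $d-1$ acts trivially, so every orbit has dimension at most
\[
D=m^2+\sum_{i<d}(t_i-1)(t_i+1)\le m^2+me+k(m-1).
\]

Suppose first that $k\le1$.
By \eqref{eq:finite}, the spans $L'$ of $m+1$ independent points of $Y$ form a family of dimension $(m+1)e$.
The pairs $(L,L')$ with $L$ a hyperplane in $L'$ then form a family of dimension $(m+1)e+m$.
For fixed $L$, each $L'$ is spanned by $L$ and one point of $Y$, so the possible $L'$ form a set of dimension at most $e$.
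The subspaces $L$ therefore form a set of dimension at least $me+m$.
Every ordered basis of such an $L$ gives the slices of a tensor of rank at most $m+1$.
Hence $\dim X_{m+1}\ge m^2+me+m>D$.

Now suppose $k\ge2$.
Then $\sum_it_i\ge3m+2(d-3)$, which is at least $2(m+1)+d-1$ when $m+d\ge7$.
In that case Proposition~\ref{prop:kruskal} applies to a general sum of $m+1$ terms, and so
\[
\dim X_{m+1}=(m+1)(e+m)>m^2+(m+1)e\ge D .
\]
The formats with $k\ge2$ and $m+d\le6$ are $(2,2,2)$, $(3,3,3)$, and $(2,2,2,2)$.
The first has $m=P-e$ and is excluded by hypothesis.
For the second, $X_4$ is a hypersurface~\cite{Str}, so $\dim X_4=26>25=D$.
For the third, $X_3$ has codimension two~\cite{CGG11}, so $\dim X_3=14>13=D$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:two}]
(a) A three-dimensional group of scalars acts trivially.
An open orbit therefore requires
\[
f(x,y)+f(x',y')\le-3,\qquad\text{where } f(x,y)=bxy-\tfrac12b^2-x^2-y^2 .
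\]
Say $x\le y$.
As a function of $b$, the quantity $f(x,y)$ increases on $y\le b\le xy$, so $f(x,y)\ge(x-\frac32)y^2-x^2$.
This is positive unless $x=y=2$.
Moreover, $f(2,2)$ equals $-2$, $-\frac12$, $0$ for $b=2,3,4$.
So the inequality forces all five dimensions to equal $2$.

A general complex $2\times2\times2$ tensor has a unique decomposition with two terms.
The two summands of \eqref{eq:two} thus determine two general pairs of points on the line $\PP(B_\C)=\PP(B_\C^*)$.
Their cross-ratio excludes an open orbit.

(b) By (a), we may assume $b>xy$.
Contraction along $B$ then maps \eqref{eq:two} equivariantly onto $V_{(x,y,x,y)}$.
This space has no open orbit by Proposition~\ref{prop:nu}(c).
\end{proof}

\end{document}
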